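# ON THE LEAST AREA OF AN ε-CONVEX BASE OF A NONCONVEX CONE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Isac proposed cones with an ε-convex base as a setting for nonconvex complementarity problems. We ask how small such a base can be. For a convex body $C\subset\mathbb R^n$, $n\ge2$, the infimum of the areas of the closed ε-convex sets with convex hull $C$ differs from $\beta_n\operatorname{vol}(C)/\varepsilon$ by at most the area of $\partial C$. Here $\sqrt n\le\beta_n<4.5\sqrt n$, and $\beta_n/\sqrt n$ converges. If the set must meet all curves in $C$ of length ε and total curvature at most $\theta\le1$, the constant has order $\sqrt n+\theta n$. Area means the integral-geometric (Favard) measure, and the numerical bounds also hold for the Hausdorff measure.

**2020 Mathematics Subject Classification:** 52A30, 52A38, 53C65, 90C33.

**Key Words and Phrases:** ε-convex set, nonconvex cone, complementarity problem, opaque set, Buffon's needle, concentration of measure.

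## 1. Introduction

In [8], Isac studied the complementarity problem with respect to a closed cone $D$ which need not be convex. Its solutions are those solutions of the classical problem on the closed convex hull of $D$ which lie in $D$. One therefore wants cones which are large enough to catch solutions. Among the examples in [8] are the cones with an *ε-convex* base, that is, a base which meets every segment of length ε in its convex hull. Such a cone catches a solution of every monotone problem whose solutions are spread over a distance ε, measured on the base (Theorem 1).

The name suggests that an ε-convex set almost fills its convex hull, but a union of hypersurfaces can be ε-convex. This leads to the following question, which we have not found in the literature.

*What is the least area of an ε-convex set with a given convex hull $C\subset\mathbb R^n$?*

For small ε the answer is proportional to $\operatorname{vol}(C)/\varepsilon$, and the problem is to find the factor. Known methods leave a gap.

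* Crofton's formula gives a lower bound of order $\sqrt n$. This is the standard argument for *opaque sets*, which must meet all lines through a convex body [4], [9], [10]. For opaque sets it is correct within a factor 2, since the boundary of the body is opaque.
* Cutting $C$ into cells of diameter less than ε gives an upper bound of order $n$, by the random partitions of [3]. No such partition can do better, because the isodiametric and isoperimetric inequalities force a factor of at least $n$. For partitions of small area in high dimension, see also [2] and [12].

We prove that the true order is $\sqrt n$ (Theorem 4). Thus, in high dimension, the thinnest ε-convex sets are much thinner than every partition into small cells. In Buffon's language, in every dimension there is a pattern which a unit needle *always* meets, although a random needle meets it fewer than $3.6$ times on average.

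We then ask how much this saving depends on the straightness of the segments. For curves of length ε and total curvature at most $\theta\le1$, the factor has order $\sqrt n+\theta n$, with absolute constants (Theorem 6). So a bending of $1/\sqrt n$ changes the area only by a constant factor, while a constant bending removes the whole saving. The lower bound follows from a statement about arbitrary bounded open sets: if the boundary has small area relative to the volume, the set contains arbitrarily long polygonal lines which turn very slowly (Theorem 5).

The construction combines two known devices. The first is the use of concentric spheres to exclude collinear configurations, which goes back to Behrend [1] and to Euclidean Ramsey theory [5]. The second is sequential random covering, as in Matheron's dead leaves model [11] and in [3]. Theorem 5 uses concentration of measure, derived from the spectral gap as in [7], together with a reversal argument.

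## 2. Preliminaries

Let $(H,\langle\cdot,\cdot\rangle)$ be a real Hilbert space and let $\varepsilon>0$.

**Definition 1.** [8] *A non-empty set $B\subset H$ is ε-convex if every half-open segment $[x,y[$ contained in $\operatorname{conv}(B)\setminus B$ satisfies $\|y-x\|<\varepsilon$.*

By a *curve* we mean a piecewise $C^2$ curve parametrized by arc length. Its *total curvature* is the integral of its curvature plus the sum of the turning angles at its corners. Any two unit tangents of a curve form an angle not exceeding the total curvature. The curves of total curvature $0$ are the segments.

**Definition 2.** *Let $C\subset H$ be convex and $0\le\theta\le1$. A closed set $B\subset C$ is an $(\varepsilon,\theta)$-barrier for $C$ if it meets every curve in $C$ of length ε and total curvature at most θ.*

For $\theta=0$ the two definitions differ only in the treatment of an endpoint. If $B$ is closed and $C=\operatorname{conv}(B)$, then

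$$B\text{ is }\varepsilon\text{-convex}\ \Longrightarrow\ B\text{ is an }(\varepsilon,0)\text{-barrier for }C\ \Longrightarrow\ B\text{ is }\varepsilon'\text{-convex for all }\varepsilon'>\varepsilon. \tag{1}$$

Now let $H=\mathbb R^n$ with $n\ge2$. A *convex body* is a compact convex set with non-empty interior. Let μ be the uniform probability measure on the sphere $S^{n-1}$, and put $m_n=\int|u_1|\,d\mu(u)$. Then

$$\sqrt{\frac2{\pi n}}\le m_n\le\frac1{\sqrt n},\qquad \lim_{n\to\infty}m_n\sqrt n=\sqrt{\frac2\pi}. \tag{2}$$

The upper bound is the Cauchy–Schwarz inequality. The other statements follow from $m_n\,\mathbb E\|g\|=\sqrt{2/\pi}$, where $g$ is a standard Gaussian vector.

For a Borel set $E\subset\mathbb R^n$ we define

$$\operatorname{cr}(E)=\int_{S^{n-1}}\int_{u^\perp}\#\big(E\cap(y+\mathbb Ru)\big)\,dy\,d\mu(u),\qquad \operatorname{area}(E)=\frac{\operatorname{cr}(E)}{m_n}.$$

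This area is the integral-geometric measure. It is a Borel measure, invariant under isometries and homogeneous of degree $n-1$. It never exceeds the Hausdorff measure $\mathcal H^{n-1}$, and it equals $\mathcal H^{n-1}$ on countably $(n-1)$-rectifiable sets [6, 3.2.26 and 3.3.13]. By Fubini's theorem, a set of finite area has volume zero.

We will also use the Poincaré inequality on the sphere. For every Lipschitz function $g:S^{n-1}\to\mathbb R$,

$$\min_{c\in\mathbb R}\int(g-c)^2\,d\mu\le\frac1{n-1}\int\|\nabla g\|^2\,d\mu. \tag{3}$$

Distances on the sphere are geodesic distances.

## 3. Complementarity problems

For a cone $D\subset H$, let $D^*=\{y\in H:\langle x,y\rangle\ge0\text{ for all }x\in D\}$. For a mapping $f:H\to H$, the problem considered in [8] is

$$NCP(f,D):\quad\text{find }x\in D\text{ such that }f(x)\in D^*\text{ and }\langle x,f(x)\rangle=0.$$

Let $\mathbf K\subset H$ be a closed convex cone with a compact base $C=\{x\in\mathbf K:\langle e,x\rangle=1\}$, where $\langle e,\cdot\rangle>0$ on $\mathbf K\setminus\{0\}$. For $x\in\mathbf K\setminus\{0\}$, write $\hat x=x/\langle e,x\rangle$. Let $B\subset C$ be a closed set whose closed convex hull is $C$, and let $D=\mathbb R_+B$. The following elementary result explains the role of barriers.

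**Theorem 1.** *The following are equivalent:*

(1) *$B$ is an $(\varepsilon,0)$-barrier for $C$;*

(2) *if $f:H\to H$ is continuous and monotone, and $NCP(f,\mathbf K)$ has nonzero solutions $x,y$ with $\|\hat x-\hat y\|\ge\varepsilon$, then $NCP(f,D)$ has a nonzero solution.*

**Proof.** We have $D^*=\mathbf K^*$. Hence the solutions of $NCP(f,D)$ are the solutions of $NCP(f,\mathbf K)$ which belong to $D$.

Suppose that (1) holds. By Minty's lemma, $x\in\mathbf K$ solves $NCP(f,\mathbf K)$ if and only if $\langle f(z),z-x\rangle\ge0$ for all $z\in\mathbf K$. The solution set is therefore convex and contains $[x,y]$. The map $z\mapsto\hat z$ sends $[x,y]$ onto $[\hat x,\hat y]$, which meets $B$. So $[x,y]$ contains a nonzero point of $D$.

Suppose that (2) holds, and let $S\subset C$ be a closed segment of length ε. The mapping $f=I-P_S$, where $P_S$ is the projection onto $S$, is continuous and monotone. It vanishes on $S$. Conversely, a solution $x$ of $NCP(f,\mathbf K)$ satisfies $0\le\langle f(x),P_Sx-x\rangle=-\|x-P_Sx\|^2$. Thus the solution set is exactly $S$, and (2) gives $S\cap B=S\cap D\neq\emptyset$. □

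Barriers with $\theta>0$ play the same role for parametric problems. If $x(t)$ is a nonzero solution of $NCP(f_t,\mathbf K)$ and $\hat x(t)$ traces a curve which meets $B$, then $NCP(f_t,D)$ is solvable for some $t$. Every curve γ in $C$ arises in this way, from $f_t(x)=x-\gamma(t)$.

From now on the base $C$ has finite dimension $n\ge2$, and we identify its affine hull with $\mathbb R^n$.

## 4. Random coverings and the density of barriers

For $0\le\theta\le1$, define

$$\beta_n(\theta)=\inf\frac{\operatorname{area}(G)}{\operatorname{vol}(Q)},$$

where $Q$ ranges over the convex bodies in $\mathbb R^n$ and $G$ over the $(1,\theta)$-barriers for $Q$ which contain $\partial Q$. This number is finite, by Theorem 3 below. The next theorem shows that a good barrier for one body gives a good barrier for every other body.

**Theorem 2.** *Let $C\subset\mathbb R^n$ be a convex body, $\varepsilon>0$ and $0\le\theta\le1$.*

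(1) *Every $(\varepsilon,\theta)$-barrier $B$ for $C$ satisfies*
$$\operatorname{area}(B)\ge\beta_n(\theta)\operatorname{vol}(C)/\varepsilon-\operatorname{area}(\partial C).$$

(2) *For every $\beta>\beta_n(\theta)$ there is an $(\varepsilon,\theta)$-barrier $B$ for $C$ with*
$$\operatorname{area}(B)\le\beta\operatorname{vol}(C)/\varepsilon.$$

**Proof.** By scaling we may take $\varepsilon=1$. Assertion (1) is the definition of $\beta_n(\theta)$, applied to $Q=C$ and $G=B\cup\partial C$.

To prove (2), choose $Q$ and $G$ as in the definition, with $\operatorname{area}(G)\le\beta\operatorname{vol}(Q)$. Let $W$ be a cube containing $C-Q$, and let $z_1,z_2,\dots$ be independent uniform points of $W$. Put $Q_i=z_i+Q$ and

$$B_i=\big(C\cap(z_i+G)\big)\setminus\bigcup_{j<i}\operatorname{int}Q_j,\qquad B=\bigcup_{i\ge1}B_i.$$

Almost surely the points $z_i$ are dense in $W$. In that case the open sets $\operatorname{int}Q_i$ cover $C$, and by compactness finitely many of them do. So only finitely many of the compact sets $B_i$ are non-empty, and $B$ is closed.

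Let $\Gamma\subset C$ be a curve of length $1$ and total curvature at most θ. Let $i$ be the first index such that Γ meets $Q_i$. If $\Gamma\subset Q_i$, then Γ meets the barrier $z_i+G$. Otherwise Γ, being connected, meets $\partial Q_i\subset z_i+G$. In both cases the common point lies in no earlier $Q_j$, so it belongs to $B_i$. Hence $B$ is a barrier.

Put $p=\operatorname{vol}(Q)/\operatorname{vol}(W)$. A given point of $C$ lies in $\operatorname{int}Q_j$ with probability $p$. For a given $g\in G$, the point $z_i+g$ lies in $C$ with probability $\operatorname{vol}(C)/\operatorname{vol}(W)$. By independence and Fubini's theorem,

$$\mathbb E\operatorname{area}(B_i)=(1-p)^{i-1}\frac{\operatorname{vol}(C)}{\operatorname{vol}(W)}\operatorname{area}(G).$$

Summing over $i$, we obtain

$$\mathbb E\sum_i\operatorname{area}(B_i)=\frac{\operatorname{vol}(C)}{\operatorname{vol}(Q)}\operatorname{area}(G)\le\beta\operatorname{vol}(C).$$

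Some outcome therefore gives the required barrier. □

## 5. The least area of an ε-convex set

For $R,h>0$, let $Q_R$ be the closed ball of radius $R$ about the origin, and let

$$G(R,h)=\{x:\ \|x\|^2=R^2-jh\ \text{ for some integer }j\ge0\}.$$

This is a finite union of concentric spheres, and it contains $\partial Q_R$.

**Theorem 3.** (1) *The set $G(R,\frac14)$ is a $(1,0)$-barrier for $Q_R$.*

(2) *If $0\le\theta\le1$ and $R\theta\le\frac18$, then $G(R,\frac1{16})$ is a $(1,\theta)$-barrier for $Q_R$.*

(3) *For all $R,h>0$,*

$$\frac{\operatorname{area}G(R,h)}{\operatorname{vol}(Q_R)}\le\min\left\{\frac{n}{R\,\big(1-e^{-(n-1)h/(2R^2)}\big)},\ \ \frac nR+\frac{2R}h\right\}.$$

**Proof.** Let $\gamma:[0,1]\to Q_R$ be a curve of total curvature at most θ. Put $c=\gamma(\frac12)$, $d_1=c-\gamma(0)$ and $d_2=\gamma(1)-c$. Then

$$\|\gamma(0)\|^2+\|\gamma(1)\|^2-2\|c\|^2=\|d_1\|^2+\|d_2\|^2+2\langle c,d_2-d_1\rangle. \tag{4}$$

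If $\theta=0$, the right side of (4) equals $\frac12$.

In general, any two tangents satisfy $\langle\gamma'(s),\gamma'(t)\rangle\ge\cos1>\frac12$ and $\|\gamma'(s)-\gamma'(t)\|\le\theta$. Integration gives $\|d_i\|^2\ge\frac18$ and $\|d_2-d_1\|\le\theta/2$. So under the assumptions of (2), the right side of (4) is at least $\frac14-R\theta\ge\frac18$.

In both cases the right side of (4) is at least $2h$, where $h=\frac14$ in the first case and $h=\frac1{16}$ in the second. The range of $\|\gamma\|^2$ is therefore a closed subinterval of $[0,R^2]$ of length at least $h$. It contains one of the numbers $R^2-jh$. This proves (1) and (2).

The quotient in (3) equals

$$\frac nR\sum_{0\le j\le R^2/h}\Big(1-\frac{jh}{R^2}\Big)^{(n-1)/2}.$$

The inequality $1-t\le e^{-t}$ bounds the sum by a geometric series, which gives the first estimate. Comparison with an integral bounds the sum by $1+\frac{2R^2}{(n+1)h}$, which gives the second. □

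Let $A(C,\varepsilon)$ be the infimum of the areas of the closed ε-convex sets $B$ with $\operatorname{conv}(B)=C$. Write $\beta_n=\beta_n(0)$ and $\lambda_n=m_n\beta_n$. Our first main result is the following.

**Theorem 4.** *Let $n\ge2$.*

(1) *For every convex body $C\subset\mathbb R^n$ and every $\varepsilon>0$,*

$$\Big|A(C,\varepsilon)-\beta_n\frac{\operatorname{vol}(C)}\varepsilon\Big|\le\operatorname{area}(\partial C).$$

(2) *We have*
$$1\le\lambda_2\le\lambda_3\le\dots\le\frac4{\sqrt\pi\,(1-e^{-1})}<3.6.$$

(3) *We have $\sqrt n\le\beta_n<4.5\sqrt n$, and the sequence $\beta_n/\sqrt n$ converges.*

**Proof.** (1) By the implications (1) of Section 2, a closed ε-convex set with convex hull $C$ is an $(\varepsilon,0)$-barrier for $C$. Theorem 2(1) then gives the lower bound.

For the upper bound, let $0<\varepsilon'<\varepsilon$ and $\beta>\beta_n$. Take the $(\varepsilon',0)$-barrier given by Theorem 2(2), and add $\partial C$ to it. The resulting set is closed, has convex hull $C$, and is ε-convex. Its area is at most $\beta\operatorname{vol}(C)/\varepsilon'+\operatorname{area}(\partial C)$. Now let $\varepsilon'\to\varepsilon$ and $\beta\to\beta_n$.

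(2) By definition, $\lambda_n$ is the infimum of $\operatorname{cr}(G)/\operatorname{vol}(Q)$ over the $(1,0)$-barriers $G$ for $Q$ which contain $\partial Q$. Fix such a pair $(Q,G)$.

A chord of $Q$ of length $\ell$ has its endpoints in $G$, and $G$ leaves no gap longer than $1$ on it. So it contains at least $\ell$ points of $G$. Integrating over all lines gives $\operatorname{cr}(G)\ge\operatorname{vol}(Q)$. Hence $\lambda_n\ge1$.

Next let $n\ge3$. For $v\in S^{n-1}$ and $t\in\mathbb R$, consider the hyperplane $L=tv+v^\perp$, and denote by $\operatorname{cr}_L$ the functional $\operatorname{cr}$ computed inside $L$. For almost all $t$, the section $Q\cap L$ is empty or is a convex body in $L$. In the second case $G\cap L$ is a $(1,0)$-barrier for $Q\cap L$ which contains its relative boundary. Thus

$$\operatorname{cr}_L(G\cap L)\ge\lambda_{n-1}\operatorname{vol}_{n-1}(Q\cap L).$$

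We integrate this inequality with respect to $dt\,d\mu(v)$. The right side gives $\lambda_{n-1}\operatorname{vol}(Q)$. The left side gives $\operatorname{cr}(G)$, for two reasons. For a fixed unit vector $u\perp v$, integrating over $t$ and over the lines of $L$ parallel to $u$ is the same as integrating over $u^\perp$. Moreover, a uniform unit vector $u$ orthogonal to a uniform $v$ has distribution μ. Therefore $\lambda_n\ge\lambda_{n-1}$.

Finally, apply Theorem 3 with $h=\frac14$ and $R^2=(n-1)/8$. We obtain

$$\beta_n\le\frac{2\sqrt2}{1-e^{-1}}\cdot\frac n{\sqrt{n-1}}.$$

By the limit in (2) of Section 2, $\limsup\lambda_n\le4/(\sqrt\pi(1-e^{-1}))$. Since the sequence is nondecreasing, this bound holds for every term.

(3) We have $\beta_n/\sqrt n=\lambda_n/(m_n\sqrt n)$. By assertion (2) and the estimates for $m_n$, this quotient converges and lies between $1$ and $2\sqrt2/(1-e^{-1})<4.5$. □

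**Remarks.** 1. By Theorems 1 and 2, the estimate in Theorem 4(1) also describes the smallest base of a cone having the solvability property (2) of Theorem 1.

2. If $C$ is strictly convex, every set with convex hull $C$ contains $\partial C$. We then know $A(C,\varepsilon)$ within an absolute factor for *all* $\varepsilon>0$:

$$\frac12\Big(\operatorname{area}(\partial C)+\frac{\sqrt n}\varepsilon\operatorname{vol}(C)\Big)\le A(C,\varepsilon)\le\operatorname{area}(\partial C)+\frac{4.5\sqrt n}\varepsilon\operatorname{vol}(C).$$

For the second-order cone, whose base is the unit ball, $A(C,\varepsilon)/\operatorname{area}(\partial C)$ has order $1+1/(\varepsilon\sqrt n)$.

3. Apply Theorem 2(2) to a very large cube, add the boundary of the cube, and repeat periodically. The resulting closed set meets every unit segment of $\mathbb R^n$. For a unit segment with uniform position and direction, the mean number of common points is the value of $\operatorname{cr}$ per unit volume. This can be made arbitrarily close to $\lambda_n$, and hence less than $3.6$.

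## 6. Concentration of measure and curves of small total curvature

Counting intersections with lines cannot detect the effect of bending. For this we need the following result.

**Theorem 5.** *Let $U\subset\mathbb R^n$, $n\ge2$, be a non-empty bounded open set, and let $\tau>0$ satisfy*

$$\tau\operatorname{cr}(\partial U)<\tfrac12\operatorname{vol}(U).$$

*Then $U$ contains polygonal lines with arbitrarily many sides, in which every side has length τ and every turning angle is less than $\alpha=4/\sqrt{n-1}$.*

**Proof.** We first show that, for every measurable set $E\subset S^{n-1}$,

$$\mu(E)\ge\tfrac18\quad\Longrightarrow\quad\mu\{u:\operatorname{dist}(u,E)\ge\alpha\}<\tfrac18. \tag{5}$$

Suppose that both sets have measure at least $\frac18$, and let $g=\min\{\operatorname{dist}(\cdot,E),\alpha\}$. Then $g=0$ on the first set and $g=\alpha$ on the second. So the left side of (3) is at least $\alpha^2/16=1/(n-1)$. On the other hand, $\|\nabla g\|\le1$, and $\nabla g=0$ almost everywhere on the two sets. So the right side of (3) is at most $\frac34\cdot\frac1{n-1}$. This contradiction proves (5).

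Put $V=\operatorname{vol}(U)$, and give $U\times S^{n-1}$ the measure $dx\,d\mu(u)$. Call a pair $(x,u)$ *free* if $[x,x+\tau u]\subset U$, and let Φ be the measure of the set of free pairs. If a pair is not free, its segment meets $\partial U$. On a line $\ell$ with direction $u$, the points $x$ for which this happens form a set of length at most $\tau\,\#(\partial U\cap\ell)$. Hence

$$\Phi\ge V-\tau\operatorname{cr}(\partial U)>V/2. \tag{6}$$

Call a polygonal line in $U$ *admissible* if its sides have length τ and its turning angles are less than α. Suppose that the number of sides of an admissible line is bounded.

For a free pair, let $T(x,u)$ be the largest number of sides of an admissible line whose first side goes from $x$ to $x+\tau u$. For the other pairs put $T(x,u)=0$. The sets $\{T\ge k\}$ are open, so $T$ is measurable. For $x\in U$, let $q(x)$ be the largest integer $k\ge0$ such that $\mu\{u:T(x,u)\ge k\}\ge\frac18$, and put

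$$E_x=\{u:T(x,u)\ge q(x)\}.$$

The function $q$ is measurable, and

$$\mu(E_x)\ge\tfrac18,\qquad\mu\{u:T(x,u)>q(x)\}<\tfrac18. \tag{7}$$

Consider a free pair $(x,u)$, and write $y=x+\tau u$. Call the pair *good* if

(i) $T(x,u)\le q(x)$, and

(ii) $\operatorname{dist}(u,E_y)<\alpha$.

By (7), the pairs violating (i) have measure at most $V/8$. The map $(x,u)\mapsto(y,u)$ preserves measure. So by (5) and (7), the free pairs violating (ii) also have measure at most $V/8$. Thus the good pairs have measure at least $\Phi-V/4$.

For a good pair we have $T(x,u)\ge q(y)+1$. If $q(y)=0$, this holds because the pair is free. If $q(y)\ge1$, choose $u'\in E_y$ at distance less than α from $u$. There is an admissible line with at least $q(y)$ sides which leaves $y$ in the direction $u'$, and we can place the side $[x,y]$ in front of it. Together with (i), this shows that

$$q(x)>q(y)\quad\text{for every good pair.}$$

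Now reverse the segments. The involution $(x,u)\mapsto(x+\tau u,-u)$ maps the set of free pairs onto itself, preserves measure, and interchanges $x$ and $y$. Hence the free pairs with $q(x)>q(y)$ have measure at most $\Phi/2$. It follows that $\Phi-V/4\le\Phi/2$, that is, $\Phi\le V/2$. This contradicts (6). □

We can now prove our second main result.

**Theorem 6.** *For all $n\ge2$ and $0\le\theta\le1$,*

$$\frac1{13}\big(\sqrt n+\theta n\big)\le\beta_n(\theta)\le12\big(\sqrt n+\theta n\big).$$

*For every convex body $C\subset\mathbb R^n$ and every $\varepsilon>0$, the infimum of the areas of the $(\varepsilon,\theta)$-barriers with convex hull $C$ differs from $\beta_n(\theta)\operatorname{vol}(C)/\varepsilon$ by at most $\operatorname{area}(\partial C)$.*

**Proof.** The last assertion follows from Theorem 2, after adding $\partial C$ to the barrier constructed there.

For the upper bound, take $h=\frac1{16}$ and $R=(8\theta+6/\sqrt n)^{-1}$. Then $R\theta\le\frac18$ and $R\le\sqrt n/6$. Theorem 3 gives

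$$\beta_n(\theta)\le\frac nR+32R\le8\theta n+6\sqrt n+\frac{16}3\sqrt n\le12(\sqrt n+\theta n).$$

For the lower bound, note first that $\beta_n(\theta)\ge\beta_n\ge\sqrt n$, because every $(1,\theta)$-barrier is a $(1,0)$-barrier. This settles the case $\theta=0$.

Let $\theta>0$, and let $G$ be a $(1,\theta)$-barrier of finite area for a convex body $Q$, with $\partial Q\subset G$. The set $U=Q\setminus G$ is open, $\partial U\subset G$, and $\operatorname{vol}(U)=\operatorname{vol}(Q)$. Put $\tau=\alpha/\theta$, with α as in Theorem 5.

Suppose that $\tau\operatorname{cr}(G)<\frac12\operatorname{vol}(Q)$. Then Theorem 5 gives an admissible polygonal line in $U$ of length greater than $1$. Its initial part of length $1$ has fewer than $1/\tau$ corners, so the total curvature of this part is at most $\alpha/\tau=\theta$. This part lies in $Q$ and misses $G$, which is impossible.

Consequently $\operatorname{cr}(G)\ge\theta\operatorname{vol}(Q)/(2\alpha)$. Since $m_n\le1/\sqrt n$, we obtain

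$$\beta_n(\theta)\ge\frac{\theta\sqrt{n(n-1)}}8\ge\frac{\theta n}{12}.$$

Adding the two lower bounds gives $\sqrt n+\theta n\le13\,\beta_n(\theta)$. □

**Remark.** All the proofs remain valid if only countably $(n-1)$-rectifiable barriers are admitted. Indeed, this class contains the boundaries of convex bodies and is stable under similarities, finite unions and passage to closed subsets. Almost all hyperplane sections of such a set are countably $(n-2)$-rectifiable [6, 3.2.22]. On this class area equals $\mathcal H^{n-1}$, while on arbitrary closed sets it is at most $\mathcal H^{n-1}$. Hence the numerical upper and lower bounds for the least area, given by Theorems 4 and 6, also hold for the Hausdorff measure.

## 7. Comments

We have determined the order of $\beta_n$ and proved that $\beta_n/\sqrt n$ has a limit. We have not determined this limit. Our proof places it between $\sqrt{\pi/2}\approx1.25$ and $2\sqrt2/(1-e^{-1})\approx4.47$.

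Parts (1) and (2) of Theorem 3 hold in every Hilbert space. In particular, a base contained in a ball of radius $R$ has an $(\varepsilon,0)$-barrier lying on at most $1+4R^2/\varepsilon^2$ concentric spheres, whatever its dimension.

The upper bound for segments uses only that a segment is connected and lies on no sphere. Let $\Gamma\subset\mathbb R^d$ be any compact connected set lying on no sphere. Then $\|x\|^2$ is not affine on Γ, so the oscillation of $\|x-z\|^2$ on Γ is bounded below by some $h>0$, independently of $z$ and of the ambient dimension. The proofs of Theorems 2 and 3, with $R^2=nh/2$, give a set of area at most $\sqrt{8n/h}$ per unit volume which meets all congruent copies of Γ in a given convex body of $\mathbb R^n$. This argument fails for a circular arc. We do not know whether the congruent copies of a fixed circular arc can be met at a cost of order $\sqrt n$.
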